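# Schedule-by-Schedule Limits on Monotone Error Bounds for Distributed Policy Evaluation with Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for distributed TD learning over $B$-connected networks are *monotone*: they remain valid when links are added. The error itself can grow when links are added. We determine how good a monotone bound can be for an individual communication schedule. The schedules considered are periodic, with $p$ active rounds per period, symmetric weights, and self-weights of at least $1/4$. Their active rounds are at least $36N$ rounds apart, where $N$ is the number of agents. For small step sizes, we give a variational formula, accurate to a factor $O(p)$, for the largest steady-state consensus error that extra links in the idle rounds can cause. The upper bound does not need the spacing condition. For pairwise gossip with bounded $p$, the formula reduces to a sum of reciprocal cut sizes. Extra links can then multiply the error by order $N^{1-1/\nu}$ on a $\nu$-dimensional torus, $N/\log N$ on a binary tree, and $\log N$ on two expanders joined by an edge. In each case they can do no more.

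**Index Terms:** MARL, policy evaluation, local TD updates, time-varying networks, lower bounds

## I. Introduction

In fully distributed policy evaluation, $N$ agents observe a common state and receive private rewards. Each agent takes $K$ temporal difference (TD) steps of size $\beta$ and then averages its parameters with its current neighbors. Crespo and Enyioha [1] bound the error of this scheme when every $B$ consecutive graphs have a connected union and all nonzero weights are at least $\eta$. They report that the bound is tight and improves as the network becomes connected sooner.

Their bound sees the network only through $N$, $B$ and $\eta$, so it continues to hold if links are added. This property is useful, since a designer can often guarantee some links but cannot predict which others will appear. It also limits how far the bound can be sharpened. We ask the following question: *given the full schedule of guaranteed links, what is the best error bound that survives additional exchanges during the local-update phases?*

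Our main contribution answers this question, up to a factor $O(p)$ and for small step sizes, for every periodic schedule with $p$ active rounds that are symmetric, have self-weights at least $1/4$, and are well separated. The error of the schedule alone is governed by its algebraic connectivity. The best monotone bound is governed by a *relaxed connectivity*, in which the test vector may be rearranged before each active round. Exchanging two values that are adjacent in sorted order costs $\eta$ times their squared difference. We construct extra links that carry out such rearrangements. The harder step is to show that no sequence of extra links, however long, does substantially better.

Section II reviews earlier work, and Section III sets up the problem. Section IV states the results, and Section V evaluates them on several networks. The remaining proofs are in the Appendix.

## II. Related Work

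Hairi, Zhang and Liu [2] analyzed local TD on a fixed graph. The extension to time-varying graphs in [1] uses the matrix product estimates of Nedić and Ozdaglar [3], whose constants are exponential in $NB$. Nedić, Olshevsky, Ozdaglar and Tsitsiklis [4] showed that averaging over $B$-connected networks takes time $O(N^2B/\eta)$, and that a ring attains this order. This settles the worst case over all schedules, but does not give the best monotone bound for a particular one.

Peres and Winkler [5] proved that extra updates cannot delay mixing in monotone spin systems started from an extremal state. Holroyd [6] showed that they can for lazy transpositions. Gaitonde and Mossel [7] bound the damage from inserting factors into a product of orthogonal projections. Sauerwald and Zanetti [8] bound mixing on a dynamic graph through the average transition matrix over a window. In both results, the guaranteed contraction per window deteriorates as steps are inserted. Ours is independent of the number of inserted steps, and comes with a matching construction for each schedule in our class.

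Several ingredients have precedents. Replacing a squared difference by the sum of the squared sorted gaps that it spans is a step in [4]. Sums of reciprocal cut sizes along an ordering bound commute times in [8]. Sorted partial sums serve as Lyapunov functions in Hendrickx and Tsitsiklis [9], and Lemma 1 uses a localized version of them. Lemma 3 is a cut-by-cut form of an inequality of Diaconis and Graham [10]. Moving a vector far through many nearly lossless contractions also underlies an example of Recht and Ré [11].

## III. MARL Policy Evaluation Problem

*Notation:* We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. We set $J=I-\frac1N\mathbf 1\mathbf 1^\top$ and $a_+=\max\{a,0\}$. Throughout, $N\ge2$.

### A. Multi-Agent Reinforcement Learning Setting

A fixed joint policy induces a Markov chain on a finite state space with features $\phi(s)$. On a transition $s\to s'$ with private reward $r^i$, agent $i$ updates

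$$
\begin{aligned}
w^i&\leftarrow w^i+\beta\big(r^i-\mu^i+(\phi(s')-\phi(s))^\top w^i\big)\phi(s),\\
\mu^i&\leftarrow(1-\beta)\mu^i+\beta r^i ,
\end{aligned}\tag{1}
$$

where $0<\beta\le1$ and initially $\mu^i=0$. Round $l$ consists of $K$ such updates followed by

$$
w^i\leftarrow\sum_j A_{ij}(l)\,w^j. \tag{2}
$$

This is Algorithm 1 of [1]. Let $Q_L$ be the matrix with columns $w^i-\bar w$ after $L$ rounds, where $\bar w$ is the agents' mean. If $w^\star$ is the TD fixed point, then

$$
\sum_i\|w^i-w^\star\|^2=\|Q_L\|_F^2+N\|\bar w-w^\star\|^2 .
$$

For doubly stochastic weights, $\bar w$ does not depend on the network. The whole effect of the network is therefore contained in $Q_L$.

### B. Problem

*1) Definitions and Assumptions:* The first two assumptions are in force throughout.

**Assumption 1.** The chain is irreducible and aperiodic, and $\|\phi(s)\|\le1$. The feature matrix has full column rank, and its range does not contain $\mathbf 1$. The reward vector always satisfies $\|(r^1,\dots,r^N)\|\le R$.

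The reward bound $|r^i|\le r_{\max}$ of [1] gives $R=\sqrt N r_{\max}$.

**Assumption 2.** Each $A(l)$ is doubly stochastic and supported on an undirected graph. Its diagonal entries and all its other nonzero entries are at least $\eta\in(0,1/2]$.

**Definition 1.** A *core* is a network of period $B$ in which $p$ rounds per period are *active*. The other rounds are *idle*, meaning $A(l)=I$. The active matrices $A_1,\dots,A_p$ are symmetric, have diagonal entries at least $1/4$, and have a connected union graph. An *extension* replaces the idle matrices by any deterministic sequence satisfying Assumption 2.

Every extension is $B$-connected, so the analysis of [1] treats the core and all its extensions alike.

**Definition 2.** The error $\mathrm{err}$ of a network is the supremum of $\limsup_L(\mathbb E\|Q_L\|_F^2)^{1/2}$ over all instances with $R=1$ and zero initial parameters. For a core, $\mathrm{err}^\star$ is the supremum of $\mathrm{err}$ over its extensions.

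Thus $\mathrm{err}^\star$ is the smallest error bound for the core that survives the addition of links in idle rounds. Our lower bounds need one more assumption.

**Assumption 3.** Consecutive active rounds of the core are at least $36N$ rounds apart.

An idle round consists only of local updates. Hence a $p$-periodic sequence of active matrices, run with $K'\ge36N$ local steps, is a core with $K=1$ and $B=pK'$ that satisfies Assumption 3. Its extensions are the runs in which agents also exchange parameters between the scheduled rounds.

A *seating* is a bijection from the agents to the seats $1,\dots,N$. It is *consistent* with $u\in\mathbb R^N$ if the entries of $u$ are nonincreasing along the seats.

**Definition 3.** Let $v$ be a rearrangement of $u$. Let $y_1\ge\dots\ge y_N$ be their common sorted values, with gaps $g_d=y_d-y_{d+1}$. Fix a consistent seating for each vector. Let $m_d(u,v)$ count the agents who occupy one of the first $d$ seats for $u$ but not for $v$. The *swap cost* is

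$$
\sigma(u,v)=\sum_{d=1}^{N-1}m_d(u,v)\,g_d^2 .
$$

This does not depend on the seatings, because the occupants of the first $d$ seats are determined whenever $g_d>0$.

**Definition 4.** Let $E_j(v)=v^\top(I-A_j)v$. The *algebraic connectivity* and the *relaxed connectivity* of a core are

$$
\lambda=\min_u\sum_{j=1}^pE_j(u),\qquad
\Lambda=\min_u\sum_{j=1}^p\min_{v}\big[E_j(v)+\eta\,\sigma(u,v)\big].
$$

Here $u$ ranges over unit vectors orthogonal to $\mathbf 1$, and $v$ over rearrangements of $u$.

The minima are attained because there are finitely many seatings. Connectivity gives $0<\Lambda\le\lambda$. The spectrum of $A_j$ lies in $[-1/2,1]$, so

$$
E_j(v)\le\tfrac32\|v\|^2,\qquad \|v\|^2-\|A_jv\|^2\ge\tfrac12E_j(v). \tag{3}
$$

In particular, $\lambda\le3p/2$.

## IV. Main Result and Convergence Analysis

**Theorem 1.** *Fix a core, put $\Gamma=10^4pB/\Lambda$, and suppose that $4\beta K\Gamma\le1$.*

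*(a) For every extension and every instance, on every sample path,*

$$
\|Q_L\|_F\le2e^{-L/(2\Gamma)}\|Q_0\|_F+8\beta K\Gamma R .
$$

*(b) If Assumption 3 also holds, then*

$$
\frac1{1536}\cdot\frac{\beta KB}{\Lambda}\;\le\;\mathrm{err}^\star\;\le\;8\cdot10^4\,p\cdot\frac{\beta KB}{\Lambda}.
$$

*The lower bound is witnessed by a periodic extension whose added rounds are symmetric exchanges along matchings. The instance has two states and one feature, and $\bar w=w^\star$ at all times.*

**Remark 1.** In the instance of part (b), the consensus error is the entire error. The lower bound therefore applies to the quantity estimated in Theorem 1 of [1]. When $p$ is bounded, no monotone analysis of such a core can improve the steady-state term in part (a) by more than a constant factor.

### A. Proof of Theorem 1

*Proof.* We use Lemmas 2 and 4 below. By (1), a local update acts on the consensus error as

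$$
Q\leftarrow\big(I+\beta\phi(s)(\phi(s')-\phi(s))^\top\big)Q+\beta\phi(s)(r-\mu)^\top J .
$$

A consensus update acts as $Q\leftarrow QA(l)^\top$. The left factor above has norm at most $1+2\beta$. Since $\|\mu\|\le R$, the additive term has Frobenius norm at most $2\beta R$, and its rows are orthogonal to $\mathbf 1$.

By Lemma 2, a product of $m$ consecutive weight matrices has norm at most $e^{-\lfloor m/B\rfloor B/\Gamma}\le2e^{-m/\Gamma}$ on $\mathbf 1^\perp$. The left factors from $m$ rounds contribute at most $e^{2\beta Km}\le e^{m/(2\Gamma)}$. Unrolling as in [1], [2] gives

$$
\|Q_L\|_F\le2e^{-L/(2\Gamma)}\|Q_0\|_F+4\beta KR\sum_{m\ge1}e^{-m/(2\Gamma)}.
$$

The sum is at most $2\Gamma$. This proves (a) and the upper bound in (b).

For the lower bound, apply Lemma 4 to minimizers in Definition 4. The step-size condition ensures that $\beta K\le1$ and that the second term attains the minimum in (4). ∎

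### B. Consensus Error

The first lemma is the main step. It says that an averaging trajectory that loses little energy stays close to rearrangements of one fixed vector, and that these rearrangements have small swap cost. Its constants do not depend on $N$ or $T$.

**Lemma 1.** *Let $x(t+1)=A(t)x(t)$ for $0\le t<T$, with matrices satisfying Assumption 2. Put $D=\|x(0)\|^2-\|x(T)\|^2$. There are rearrangements $u(0),\dots,u(T)$ of a single vector such that, for all $s$ and $t$,*

$$
\|u(t)-x(t)\|^2\le70D,\qquad \eta\,\sigma(u(s),u(t))\le972D .
$$

**Lemma 2.** *In every extension, each product of $B$ consecutive weight matrices has norm at most $e^{-\Lambda/(10^4p)}$ on $\mathbf 1^\perp$.*

The next two lemmas give the construction.

**Lemma 3.** *Consider two seatings, and let $m_d$ count the agents who are in the first $d$ seats of the first but not of the second. One seating can be turned into the other in at most $4N$ rounds of disjoint adjacent swaps, with at most $2m_d$ swaps between seats $d$ and $d+1$ for every $d$.*

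**Lemma 4.** *Suppose that Assumption 3 holds and $\beta K\le1$. Let $u\perp\mathbf 1$ be a unit vector, let $v_1,\dots,v_p$ be rearrangements of $u$, and put $c=\sum_j[E_j(v_j)+\eta\sigma(u,v_j)]$. There are an extension and an instance of the kind described in Theorem 1(b), with reward vector $\pm u$, for which*

$$
\limsup_L\big(\mathbb E\|Q_L\|_F^2\big)^{1/2}\ge\min\Big\{\frac1{24},\ \frac{\beta KB}{1536\,c}\Big\}. \tag{4}
$$

*If every $v_j$ equals $u$, the extension is the core itself.*

**Remark 2.** For the core alone, Lemma 2 also holds with the bound $e^{-\lambda/(26p^2)}$, as shown in Appendix B. Combine this with the proof above and with Lemma 4 for $v_j=u$. Under Assumption 3, for bounded $p$ and small $\beta$, the core's own error is then $\Theta(\beta KB/\lambda)$. The largest factor by which extra links can increase it is therefore $\Theta(\lambda/\Lambda)$.

For pairwise gossip, $\Lambda$ has a combinatorial form. Suppose that each active graph is a matching, and let $G$ be their union, with edges counted with multiplicity. For a seating, let $c_d$ count the edges of $G$ that leave the first $d$ seats. Define

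$$
H(G)=\max_{\text{seatings}}\ \max_{1\le k\le N/2}\ k\sum_{d=k}^{\lfloor N/2\rfloor}\frac1{c_d}.
$$

**Theorem 2.** *If every active graph is a matching and $N\ge16p$, then*

$$
\frac{\eta}{8H(G)}\le\Lambda\le\frac{48\,p\,\eta}{H(G)} .
$$

*Under the hypotheses of Theorem 1(b), with $p$ bounded, it follows that $\mathrm{err}^\star=\Theta(\beta KB\,H(G)/\eta)$.*

## V. Examples

Take a connected graph of bounded degree, split its edges into a bounded number of matchings, and let matched agents average with weights $\eta=1/2$. Suppose that Assumption 3 holds and $\beta$ is small. The table gives orders of growth in $N$, with errors in units of $\beta KB$.

| Union graph | Core alone | Worst extension | Ratio |
|---|---|---|---|
| Torus of fixed dimension $\nu$ | $N^{2/\nu}$ | $N^{1+1/\nu}$ | $N^{1-1/\nu}$ |
| Expander | $1$ | $N$ | $N$ |
| Complete binary tree | $N$ | $N^2/\log N$ | $N/\log N$ |
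| Two equal expanders joined by an edge | $N$ | $N\log N$ | $\log N$ |

The second column lists the standard orders of $1/\lambda$. For the third we evaluate $H(G)$, taking $k=\lceil N/4\rceil$ in each lower bound. Below, $d\le N/2$.

*Torus.* Every seating has $c_d=\Omega(d^{1-1/\nu})$, by the edge-isoperimetric inequality for grids [12]. The lexicographic seating has $c_d=O(N^{1-1/\nu})$.

*Expander.* Every seating has $c_d=\Theta(d)$.

*Binary tree.* Let $N=2^h-1$. The preorder seating has $c_d\le h+1$. In the other direction, the size of a set with at most $c$ boundary edges is a sum of at most $c+1$ numbers $\pm(2^i-1)$ with $1\le i\le h$. There are at most $\binom{2h+c+1}{c+1}$ such sizes. This number is $O(\sqrt N)$ when $c=\lfloor\delta h\rfloor$ for a small constant $\delta>0$. Hence every seating has $\sum_d1/c_d=O(N/\log N)$.

*Two expanders.* Every seating has $c_d=\Omega(1+\min\{d,N/2-d\})$. Seating one expander first gives $c_d=O(1+N/2-d)$.

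The last two graphs have the same order of algebraic connectivity, conductance and diameter. Those three quantities therefore do not determine the best monotone bound.

*Larger groups.* Theorem 1 also applies beyond matchings. Suppose that every component of every active graph has exactly $k\le N/2$ agents, and that $N$ is large. Start from the sorted vector with a unit drop after every $k$ seats. Spread each drop equally over $r=\min\{k,\lfloor\sqrt N\rfloor\}$ consecutive gaps. This changes the vector by $O(rN/k)$ in squared norm and leaves its squared distance from the constants at $\Theta(N^3/k^2)$.

In active round $j$, seat the components one after another. Then $E_j=O(rN/k)$, and the swap cost is at most $N^2/(kr)$. Consequently

$$
\Lambda=O\big(p\,\max\{N^{-1},\,kN^{-3/2}\}\big).
$$

Even if each round splits the agents into just two halves, $\mathrm{err}^\star=\Omega(\beta KB\sqrt N/p)$ under the hypotheses of Theorem 1(b).

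## VI. Concluding Remarks

For the periodic schedules studied here and for small step sizes, the relaxed connectivity determines the best monotone error bound of local TD up to a factor $O(p)$. A substantially better bound must use the fact that certain links are absent. We have not optimized the absolute constants. The exact dependence on $p$ remains open, as does the lower bound when active rounds are closer than Assumption 3 allows.

## Appendix

### A. Proof of Lemma 1

*Proof.* Let $y(t)$ be $x(t)$ sorted in nonincreasing order, and write $y=y(0)$. For each $t$, fix a seating consistent with $x(t)$, and let $U_t^d$ be the set of agents in its first $d$ seats. Put

$$
m_d=\max_{s,t}|U_s^d\setminus U_t^d| .
$$

Then $m_d\le N-d$ and $m_{d+1}\le m_d+1$. Define

$$
S_t(\theta)=\{i:x_i(t)>\theta\},\qquad F_t(\theta)=\sum_i(x_i(t)-\theta)_+,\qquad \Delta=F_0-F_T .
$$

The function $F_t$ is convex, with right derivative $-|S_t(\theta)|$. It is nonincreasing in $t$, by Jensen's inequality and double stochasticity. The sum of the entries of $x(t)$ is preserved. Therefore

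$$
F_0-\Delta\le F_t\le F_0,\qquad \int_{\mathbb R}\Delta=D/2. \tag{5}
$$

**Claim.** *Let $a\ge1$ and $k\ge0$ be integers with $a+k+1\le N$ and $\ell=y_a-y_{a+k+1}>0$. Put $Y=36\ell^{-2}\int_{y_{a+k+1}}^{y_a}\Delta$. Then*

$$
\eta\,m_a\le4k^2+3Y+6Y^2. \tag{6}
$$

To prove the claim, let $h=\ell/3$ and let $\Omega$ be the closed middle third of $[y_{a+k+1},y_a]$. Put $Z=h^{-1}\max_\Omega\Delta$. On $(y_{a+k+1},y_a)$, the slope of $F_0$ lies between $-(a+k)$ and $-a$.

*Step 1: bounding $Z$.* Let $\theta\in\Omega$ and $0\le\tau\le h/2$. Convexity gives $F_T(\theta)\ge2F_T(\theta+\tau)-F_T(\theta+2\tau)$. With (5), this yields

$$
\Delta(\theta)\le2\Delta(\theta+\tau)+F_0(\theta)-2F_0(\theta+\tau)+F_0(\theta+2\tau)\le2\Delta(\theta+\tau)+k\tau .
$$

Averaging over $\tau$ gives

$$
Z\le Y+k/4. \tag{7}
$$

*Step 2: sizes of level sets.* For $\theta\in\Omega$, convexity gives

$$
\frac{F_t(\theta)-F_t(\theta+h)}h\le|S_t(\theta)|\le\frac{F_t(\theta-h)-F_t(\theta)}h .
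$$

By (5), it follows that

$$
a-Z\le|S_t(\theta)|\le a+k+Z. \tag{8}
$$

So $|S_t(\theta)|$ takes at most $1+k+2Z$ values as $t$ and $\theta\in\Omega$ vary.

*Step 3: counting crossings.* Let $\chi_t(\theta)$ count the rows of $A(t)$ that put positive weight on both $S_t(\theta)$ and its complement. For each integer $d$ in the range (8), define

$$
\Psi_t(d)=\min_{\theta\in\Omega}\big(F_t(\theta)+d\theta\big).
$$

This is nonincreasing in $t$, and its total decrease is at most $Zh$.

Suppose that the interval $\Omega_{t,d}=\{\theta\in\Omega:|S_t(\theta)|=d\}$ has length $b>0$, and let $\theta_*$ be its midpoint. The function $F_t(\theta)+d\theta$ is convex and is constant on this interval, so $\theta_*$ attains $\Psi_t(d)$. Every entry of $x(t)$ is at distance at least $b/2$ from $\theta_*$. Set

$$
\alpha_i=\sum_jA_{ij}(t)(x_j(t)-\theta_*)_+,\qquad \alpha_i'=\sum_jA_{ij}(t)(\theta_*-x_j(t))_+ .
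$$

Then $F_t(\theta_*)=\sum_i\alpha_i$ and $x_i(t+1)-\theta_*=\alpha_i-\alpha_i'$. Hence

$$
\Psi_t(d)-\Psi_{t+1}(d)\ge F_t(\theta_*)-F_{t+1}(\theta_*)=\sum_i\min\{\alpha_i,\alpha_i'\}\ge\frac{\eta b}2\chi_t(\theta_*)=\frac\eta2\int_{\Omega_{t,d}}\chi_t .
$$

Sum over $t$ and $d$. Since $\Omega$ has length $h$, some $\theta\in\Omega$ satisfies

$$
\eta\sum_t\chi_t(\theta)\le2(1+k+2Z)Z. \tag{9}
$$

*Step 4: from levels to seats.* An agent that enters or leaves $S_t(\theta)$ in round $t$ is counted by $\chi_t(\theta)$, because its self-weight is positive. Each $S_t(\theta)$ is an initial segment of the seating at time $t$. By (8),

$$
|U_s^a\setminus U_t^a|\le Z+|S_s(\theta)\setminus S_t(\theta)|+(k+Z).
$$

With (9) and $\eta\le1/2$, this gives $\eta m_a\le2(1+k+2Z)Z+(k+2Z)/2$. Substituting (7),

$$
\eta m_a\le3Y+4Y^2+4kY+\tfrac34k^2+\tfrac54k .
$$

The inequalities $4kY\le2k^2+2Y^2$ and $k\le k^2$ now give (6).

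*Construction of the vector.* Partition the gaps $1,\dots,N-1$ into consecutive blocks, from left to right. For a block starting at gap $a$, set

$$
q=\eta m_a,\qquad k=\lfloor\sqrt q/3\rfloor,\qquad \omega=\min\{q,\sqrt q\},
$$

and let the block consist of the gaps $a,\dots,a+k$. Either $k=0$ or $k<m_a\le N-a$, so the block fits. Define $\tilde y$ by interpolating linearly between $y_a$ and $y_{a+k+1}$ on each block. This vector is nonincreasing.

Blocks with $\ell=0$ or $q=0$ contribute nothing to the sums below. On any other block, (6) gives $3Y+6Y^2\ge5q/9$, which forces $Y\ge\omega/9$. The level ranges of the blocks have disjoint interiors. By (5),

$$
\sum_{\text{blocks}}\omega\ell^2\le324\int_{\mathbb R}\Delta=162D .
$$

A block changes at most $k\le\omega/3$ entries, each by at most $\ell$. Thus $\|\tilde y-y\|^2\le54D$.

Within a block we have $m_d\le m_a+k\le2m_a$ and $k+1\ge\max\{1,\sqrt q/3\}$. The gaps $\tilde g_d$ of $\tilde y$ therefore satisfy

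$$
\eta\sum_dm_d\,\tilde g_d^{\,2}\le\sum_{\text{blocks}}\frac{2q\ell^2}{k+1}\le6\sum_{\text{blocks}}\omega\ell^2\le972D. \tag{10}
$$

Let $u(t)$ give the value $\tilde y_d$ to the agent in seat $d$ at time $t$. Then (10) bounds every swap cost as required.

Finally, $y$ majorizes $y(t)$, so summation by parts gives $\langle y-y(t),y(t)\rangle\ge0$. Hence $\|y-y(t)\|^2\le\|y\|^2-\|y(t)\|^2\le D$, and

$$
\|u(t)-x(t)\|^2=\|\tilde y-y(t)\|^2\le(\sqrt{54}+1)^2D\le70D.\qquad∎
$$

### B. Proof of Lemma 2

*Proof.* Run $B$ consecutive matrices from a unit vector $x(0)\perp\mathbf 1$, and let $D$ be the energy lost. Each $A_j$ acts once, say at time $t_j$. No round increases the norm, so (3) gives $\sum_jE_j(x(t_j))\le2D$.

Take $u(t)$ from Lemma 1. By (3), $E_j(u(t_j))\le2E_j(x(t_j))+210D$. The costs in Definition 4 are homogeneous of degree two and are unchanged by adding a common constant. Therefore

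$$
\Lambda\|Ju(0)\|^2\le\sum_j\big[E_j(u(t_j))+\eta\sigma(u(0),u(t_j))\big]\le1186\,pD .
$$

If $D\le1/280$, then $\|Ju(0)\|\ge1-\sqrt{70D}\ge1/2$, so $\Lambda\le4744\,pD$. Otherwise $\Lambda\le3p/2\le420\,pD$. In both cases $\|x(B)\|=\sqrt{1-D}\le e^{-\Lambda/(10^4p)}$.

For the core alone, only active rounds move $x$. Since $\|(I-A_i)v\|^2\le\frac32E_i(v)$, Cauchy–Schwarz gives $\|x(t_j)-x(0)\|^2\le3pD$. Hence

$$
\lambda\le\sum_jE_j(x(0))\le4D+9p^2D\le13p^2D .
$$

This is the bound used in Remark 2. ∎

### C. Proof of Lemma 3

*Proof.* Give each agent a key equal to the larger of its two seat numbers. Let the *intermediate* seating order the agents by increasing key, with ties broken in a fixed way.

Pass from the first seating to the intermediate one by insertion sort. For $i=N-1,\dots,1$, move the agent in seat $i$ to the right until seats $i,\dots,N$ are in intermediate order. Suppose that this agent has key $k$. Every agent it passes has key at most $k$, and so started in one of the seats $i+1,\dots,k$. The insertion therefore uses only gaps $d$ with $i\le d<k$, each at most once. If $k>i$, then $k$ is the agent's seat in the second seating. It follows that gap $d$ is used at most $m_d$ times.

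To run the swaps in parallel, perform the swap of insertion $i$ at gap $d$, if there is one, at time $d-2i+N$. These times lie in $\{1,\dots,2N-3\}$. Simultaneous swaps are disjoint, and swaps that share a seat keep their order.

Apply the same procedure to the second seating and reverse it. The two stages together prove the lemma. ∎

### D. Proof of Lemma 4

*Proof.* *The network.* Fix seatings consistent with $u$ and with each $v_j$, using the same seating when $v_j=u$. In the $4N$ rounds before active round $j$, use Lemma 3 to pass from the seating of $u$ to that of $v_j$. Undo these swaps in the $4N$ rounds after it.

Let $P_l$ be the permutation matrix that exchanges the agents swapped in round $l$, with $P_l=I$ if there are none. In idle rounds of the core, set

$$
A(l)=(1-\eta)P_l+\eta I .
$$

This defines a $B$-periodic extension.

Let $u(l)$ be the rearrangement of $u$ consistent with the seating at the start of round $l$, so that $u(l+1)=P_lu(l)$. By Assumption 3, $u(l)=u$ in at least three quarters of the rounds of a period. Hence

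$$
\sum_{\text{period}}\langle u(l),u\rangle\ge B/2. \tag{11}
$$

Put $M_l=I-P_lA(l)$. This equals $I-A_j$ in active round $j$, and $\eta(I-P_l)$ in every other round. It is symmetric with spectrum in $[0,3/2]$. For every $z$,

$$
\begin{aligned}
\langle u(l+1),A(l)z\rangle&=\langle u(l),z\rangle-\langle u(l),M_lz\rangle,\\
\|z\|^2-\|A(l)z\|^2&\ge\tfrac12\langle z,M_lz\rangle .
\end{aligned}\tag{12}
$$

A swap at gap $d$ contributes $\eta g_d^2$ to $\langle u(l),M_lu(l)\rangle$. By Lemma 3,

$$
\sum_{\text{period}}\langle u(l),M_lu(l)\rangle\le\sum_j\big[E_j(v_j)+4\eta\sigma(u,v_j)\big]\le4c. \tag{13}
$$

*The instance.* Let the states be independent and uniform on $\{-1,1\}$. Take $\phi(s)=s$ and $r^i=u_is$, with zero initial parameters. Assumption 1 holds with $R=1$. The rewards sum to zero, so $\bar w=w^\star=0$. Update (1) becomes

$$
w^i\leftarrow(1-\beta+\beta ss')w^i+\beta u_i-\beta\mu^is .
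$$

Here $s'$ is independent of $(s,w^i)$, and $s$ is independent of $\mu^i$. Let $x_l$ be the expected vector of parameters after $l$ rounds, and put $\varepsilon=1-(1-\beta)^K\ge\beta K/2$. Then

$$
x_0=0,\qquad z_l=(1-\varepsilon)x_l+\varepsilon u,\qquad x_{l+1}=A(l)z_l .
$$

In particular, $\|x_{l+1}\|\le\|z_l\|\le1$. By Jensen's inequality, it suffices to bound $X=\limsup_l\|x_l\|$ from below.

*The estimate.* Let $T\ge8/\varepsilon$ be a multiple of $B$, and set $\xi=T^{-1}\sum_{l<T}\|z_l\|$. We have $\|x_l\|^2\ge\|z_l-\varepsilon u\|^2\ge\|z_l\|^2-2\varepsilon\|z_l\|$. The second relation in (12) then gives

$$
\sum_{l<T}\langle z_l,M_lz_l\rangle\le2\sum_{l<T}\big(\|z_l\|^2-\|x_{l+1}\|^2\big)\le4\varepsilon T\xi. \tag{14}
$$

The first relation in (12) gives

$$
\langle u(l+1),x_{l+1}\rangle-\langle u(l),x_l\rangle=\varepsilon\langle u(l),u\rangle-\varepsilon\langle u(l),x_l\rangle-\langle u(l),M_lz_l\rangle .
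$$

Sum over $l<T$. Use (11) for the first term on the right and $\sum_l\|x_l\|\le T\xi$ for the second. For the third, use Cauchy–Schwarz with (13) and (14). Dividing by $\varepsilon T$ yields

$$
\frac18\ge\frac12-\xi-4\sqrt{\frac{c\,\xi}{\varepsilon B}} .
$$

Hence $\xi\ge\min\{1/8,\ \varepsilon B/(256c)\}$. Since $T$ can be arbitrarily large, the same lower bound holds for $\limsup_l\|z_l\|$, which is at most $X+\varepsilon$.

Infinitely many rounds have $A(l)=I$. In each of them $\varepsilon u=x_{l+1}-(1-\varepsilon)x_l$, so $\varepsilon\le2X$. Therefore $3X\ge\min\{1/8,\ \beta KB/(512c)\}$, which is (4). ∎

### E. Proof of Theorem 2

*Proof.* Define

$$
\kappa=\min\frac{\sum_dc_d\,g_d^2}{\|Jy\|^2},
$$

where the minimum is over all seatings and all nonconstant nonincreasing vectors $y$ with gaps $g_d$. Let $c_d^j$ be the contribution of matching $j$ to $c_d$. Note that $c_d\ge1$ and $|c_{d+1}-c_d|\le p$.

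*Step 1: $1/(4H)\le\kappa\le2/H$.* Let $n=\lfloor N/2\rfloor$. The discrete Hardy inequality [13] states that, for positive $c_d$ and real $g_d$,

$$
\sum_{i=1}^n\Big(\sum_{d=i}^ng_d\Big)^2\le4\max_{k\le n}\Big(k\sum_{d=k}^n\frac1{c_d}\Big)\sum_{d=1}^nc_d\,g_d^2 .
$$

Apply it on each side of seat $n+1$, reversing the seating for the lower side. This gives

$$
\|Jy\|^2\le\sum_i(y_i-y_{n+1})^2\le4H\sum_dc_d\,g_d^2 .
$$

Conversely, take a seating and an index $k$ attaining $H$. Set $y_N=0$, let $g_d=1/c_d$ for $k\le d\le n$, and let all other gaps be zero. Then $\sum_dc_dg_d^2=H/k$. Since $y$ is supported on at most half the seats, $\|Jy\|^2\ge\|y\|^2/2\ge H^2/(2k)$. Thus $\kappa\le2/H$.

*Step 2: $\Lambda\ge\eta\kappa/2$.* Let $v$ be a rearrangement of $u$, and compute $c_d^j$ in the seating of $u$. Let $e_d$ count the edges of matching $j$ that leave the first $d$ seats of $v$. The squared difference across an edge is at least the sum of the squared gaps it spans. So $E_j(v)\ge\eta\sum_de_dg_d^2$.

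An edge that leaves the first $d$ seats in only one of the two seatings has an endpoint in the symmetric difference of those two sets of agents. Each agent lies on at most one edge of the matching, so $c_d^j\le e_d+2m_d(u,v)$. Hence

$$
E_j(v)+\eta\sigma(u,v)\ge\frac\eta2\sum_dc_d^j\,g_d^2 .
$$

Summing over $j$ proves the bound.

*Step 3: $\Lambda\le24p\eta\kappa$.* The vector $y_d=-d$ and the bound $c_d\le p\min\{d,N-d\}$ show that $\kappa\le4p/N\le1/4$.

Take a seating and a vector $y$ attaining $\kappa$. Obtain $\tilde y$ by replacing each $y_{2i}$ with $y_{2i-1}$. Then

$$
\|\tilde y-y\|^2\le\sum_dg_d^2\le\kappa\|Jy\|^2,
$$

so $\|J\tilde y\|\ge\|Jy\|/2$. The gaps of $\tilde y$ vanish at odd $d$ and equal $g_{d-1}+g_d$ at even $d$. Let $u$ assign the values $\tilde y$ along the chosen seating.

Complete matching $j$ by pairing its unmatched agents consecutively in seat order, leaving at most one single agent. This adds at most one pair across each cut. Reseat the pairs in seats $(1,2),(3,4),\dots$, in order of their smaller original seat, and put the single agent last. Let $v_j$ assign $\tilde y$ along this new seating. Matched agents have equal values, so $E_j(v_j)=0$.

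For even $d$, at least $d/2$ pairs meet the first $d$ original seats, and such pairs come first in the new seating. Every newcomer to the first $d$ seats therefore belongs to a pair crossing the original cut. Thus $m_d(u,v_j)\le c_d^j+1$, and

$$
\sum_j\sigma(u,v_j)\le2\sum_{d\text{ even}}(c_d+p)(g_{d-1}^2+g_d^2)\le2\sum_d(c_d+2p)g_d^2\le6p\kappa\|Jy\|^2 .
$$

Multiplying by $\eta$ and dividing by $\|J\tilde y\|^2$ gives $\Lambda\le24p\eta\kappa$. The three steps together prove the theorem. ∎
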